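# Limits on Locating Attacks in Safe Controllable Supervisory Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carvalho, Wu, Kwong and Lafortune gave a polynomial-time test of whether actuator enablement, sensor erasure or sensor insertion attacks are detected in time to prevent damage. Their alarm certifies only that one of the $k$ vulnerable devices was attacked. We ask how far this can be sharpened. Let $\lambda$ be the least number such that a timely alarm can always list at most $\lambda$ devices, one of which was certainly attacked. For each of the three attack classes, with partial observation and no bound on the number of attacked devices, we prove the following for safe controllable systems. For every fixed $0<\varepsilon\le 1/2$, distinguishing $\lambda\le\varepsilon k$ from $\lambda>(1-\varepsilon)k$ is EXPSPACE-hard. Unconditionally, no polynomial-space algorithm approximates $\lambda$ within a factor $k^{1/2-\eta}$ for any fixed $\eta>0$. In polynomial time, the factor $\max\{1,\delta k\}$ is achievable for every fixed $\delta>0$, while under the Exponential Time Hypothesis no factor $o(k)$ is. Finally, there are systems of size polynomial in $k$ with $\lambda\le\varepsilon k$ in which a deterministic module needs $2^{\Omega(k)}$ bits of memory even to issue lists of $(1-\varepsilon)k$ devices.

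## 1. Introduction

A networked supervisor can be misled by forged sensor readings and overridden at its actuators. Carvalho et al. (2018) proposed to monitor the closed loop and to disable all controllable events once an attack is certain. They called the condition for success *GF-safe controllability* and showed that a verifier decides it in polynomial time. Their monitor can be run on the fly with polynomially many bits.

In that work all attack events form a single fault type. As the authors point out, the alarm does not say which actuator or sensor was attacked. An operator who wants to leave safe mode must then find a compromised device among all $k$ vulnerable ones.

In this paper we consider a weak improvement of the alarm. It must come with a list of at most $\ell$ devices, *at least one* of which has been attacked. The list may contain innocent devices and omit attacked ones, but inspecting it is sure to uncover a compromised device. For $\ell=k$ this is the original requirement. We show that neither the efficient test nor the efficient monitor survives when $k$ is replaced by $0.99k$.

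Such a list is a *conflict* in the sense of Reiter (1987). Grastien et al. (2012) use conflicts to diagnose a given observation of a discrete event system, and lists of length one are the goal of parent-identifying codes (Hollmann et al., 1998). Classical diagnosability asks for more, namely that every fault type that occurs be identified. It can be tested one type at a time in polynomial time (Jiang et al., 2001; Yoo and Lafortune, 2002). Among known lower bounds, codiagnosability is PSPACE-complete (Cassez, 2010), attack identification in linear systems is NP-hard (Pasqualetti et al., 2012), and diagnosers can be exponential in the number of plant states (Rintanen, 2007).

Our technique is closest to that of Barceló et al. (2011). They study the words that match a parameterized regular expression under all valuations, and prove EXPSPACE-completeness of nonemptiness and a doubly exponential state bound. In their problem, as in ours, one small automaton stands for exponentially many. Their bounds concern exact problems. Ours must hold across a large gap, so that one run must be able to check several positions of an exponentially long configuration, while a small set of devices forces it to check a faulty one. The use of dispersers to create a gap in a minimization problem is due to Umans (1999).

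We obtain three results, each for all three attack classes. Here $\lambda$ is the least feasible list length.

1. The original test approximates $\lambda$ within a factor $k$. In polynomial time this can be improved by any constant factor and, under the Exponential Time Hypothesis, by no more (Theorem 1).
2. It is EXPSPACE-hard to tell whether almost all devices can be left off the list or almost none can. Moreover, no polynomial-space algorithm achieves the factor $k^{1/2-\eta}$, with no complexity assumption (Theorem 2).
3. A module that leaves a fixed fraction of the devices off its list may need doubly exponentially many states, even when almost all could be left off (Theorem 3).

Section 2 recalls the attack models, and Section 3 defines the property and gives upper bounds. Section 4 reduces the three attack classes to one automaton model. Sections 5, 6 and 7 prove the three theorems, and Section 8 concludes. The propositions are proved in the appendices.

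## 2. Mathematical framework

A *system* consists of a deterministic finite automaton $G$ (the plant), a supervisor realization $H$, sets $E_c$ and $E_o$ of controllable and observable events, a set of unsafe plant states, and a set $V$ of $k\ge1$ vulnerable events. We call the members of $V$ *devices*. All these data are given explicitly, and the *size* of the system is the length of their description.

Each $v\in V$ has an attack event $\hat v$. Following Carvalho et al. (2018), the closed loop under attack is $G_M=H_a\|G_a$, where $G_a$ and $H_a$ extend $G$ and $H$ according to the attack class.

- **AE** (actuator enablement, $V\subseteq E_c$). Each $v$-transition of $G$ gets a parallel $\hat v$-transition. $H$ gets a $\hat v$-loop wherever it disables $v$. The event $\hat v$ is observable exactly when $v$ is.
- **SE** (sensor erasure, $V\subseteq E_o$). Each $v$-transition of $G$ gets a parallel unobservable $\hat v$-transition. $H$ gets a $\hat v$-loop wherever $v$ is enabled or uncontrollable.
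- **SI** (sensor insertion, $V\subseteq E_o$). Each state of $G$ gets, for each $v$, a cycle labeled $\hat v\,v$ through a new state, with $\hat v$ unobservable. $H$ gets a $\hat v$-loop wherever $v$ is defined.

In each case, undefined uncontrollable events are self-looped in $H_a$.

Let $L_M$ be the language generated by $G_M$, let $N$ be the number of its states, and let $P$ be the projection onto observable events. A state of $G_M$ is unsafe if its plant component is. For $s\in L_M$, put
$$\mathrm{Att}(s)=\{v\in V:\hat v\text{ occurs in }s\}.$$
A string is *damaging* if it reaches an unsafe state and none of its strict prefixes does. As in the original model, the closed loop is safe without attacks, so every damaging string contains an attack event.

We write $[q]=\{1,\dots,q\}$, and $\mathcal L_m(\mathcal C)$ for the language accepted by a nondeterministic finite automaton (NFA) $\mathcal C$.

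## 3. Detection and location of attacks

### 3.1. $\ell$-safe controllability

**Definition 1 (Conflict).** A set $D\subseteq V$ is a *conflict* for $w\in P(L_M)$ if $\mathrm{Att}(s)\cap D\ne\emptyset$ for every $s\in L_M$ with $P(s)=w$.

The empty set is never a conflict, and supersets of conflicts are conflicts. Since $L_M$ is prefix-closed, a conflict for $w$ is also one for every extension of $w$ in $P(L_M)$. An attack is detected with certainty exactly when $V$ is a conflict.

**Definition 2 ($\ell$-safe controllability).** A system is *$\ell$-safe controllable* if the following holds for every damaging string $st$ in which $s$ ends with an attack event. There is a factorization $t=t_1t_2$ such that $P(st_1)$ has a conflict of size at most $\ell$ and $t_2$ contains an event of $E_c$.

For $\ell=k$ this is GF-safe controllability (Carvalho et al., 2018, Definition 3). We consider only GF-safe controllable systems from now on. The *resolution* $\lambda\le k$ of such a system is the least $\ell$ for which it is $\ell$-safe controllable.

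The *deadline* of a damaging string is the prefix that precedes its last event in $E_c$. Let $W$ be the set of projections of all deadlines. Then
$$\lambda=\max_{w\in W}\ \min\{|D|:D\text{ is a conflict for }w\},\tag{1}$$
with $\lambda=0$ if $W=\emptyset$. Indeed, any $st_1$ allowed in Definition 2 is a prefix of the deadline, and conflicts persist. Conversely, GF-safe controllability makes $s$ a prefix of the deadline, so the deadline itself may be chosen as $st_1$.

**Example 1.** A vehicle can reach a detector by three routes. These pass the vulnerable lights $v_1v_2$, $v_2v_3$ and $v_3v_1$, respectively. The three lights are kept red, and passing them is unobservable. After the detector, a secure light, normally green, leads into an occupied section. Under AE-attacks, the detector reveals the attack in time to turn that light red. No single light is a conflict, but any two are, so $\lambda=2$.

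**Definition 3 (Locator).** An *$\ell$-locator* is a complete deterministic automaton over the observable events. Some of its states are absorbing *alarm states*, each labeled by a set of at most $\ell$ devices. We require that:

1. if $w\in P(L_M)$ leads to an alarm state, then the label is a conflict for $w$;
2. every $w\in W$ leads to an alarm state.

Its *memory*, in bits, is the binary logarithm of its number of states.

### 3.2. Test using a verifier

The verifier and the on-the-fly monitor both extend to this setting, at the price of one copy of $G_M$ for each candidate list.

**Proposition 1.**

(a) Let $\mathcal D$ be a family of subsets of $V$. Whether every $w\in W$ has a conflict in $\mathcal D$ can be decided by a reachability test in a graph with at most $N^{|\mathcal D|+1}$ vertices. In particular, $\lambda$ is computable in exponential space.

(b) If $\lambda\le\ell\le k$, there is an $\ell$-locator with at most $\binom k\ell N$ bits of memory.

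*Proof.* See Appendix A.

For $\ell=k$ we recover a verifier with two copies and a monitor with $N$ bits. The following sections show that an exponential cost in $k$ is unavoidable for lists of length $(1-\varepsilon)k$.

## 4. General approach for the three classes of attacks

A *spending automaton* over an alphabet $\Sigma$ and a set $V$ is an NFA, possibly with several initial states, whose transitions have the form $(x,\sigma,U,y)$ with $\sigma\in\Sigma$ and $U\subseteq V$. Such a transition reads $\sigma$ and *spends* the devices in $U$. A device may be spent repeatedly. The automaton accepts $w$ *avoiding* $D$ if some accepting path for $w$ spends no device of $D$.

Let $\dashv$ be a new letter.

**Proposition 2.** Fix one of the classes AE, SE, SI. Given an NFA $\mathcal C$ over $\Sigma$ and a spending automaton $\mathcal A$ over $\Sigma$ and $V$, one can construct in polynomial time a GF-safe controllable system with device set $V$, and a morphism $\varphi$, such that:

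(a) $W=\{\varphi(w{\dashv}):w\in\mathcal L_m(\mathcal C)\}$;

(b) for $w\in\mathcal L_m(\mathcal C)$ and $\emptyset\ne D\subsetneq V$, the set $D$ is a conflict for $\varphi(w{\dashv})$ if and only if $\mathcal A$ does not accept $w$ avoiding $D$.

*Proof.* See Appendix B.

**Remark 1.** In these systems the supervisor only ever enables one controllable event. That event is not vulnerable, and it enters the unsafe state. Our lower bounds are therefore unaffected if safe mode begins at the first detection, before the list is issued.

## 5. Limits of polynomial-time tests

An algorithm *approximates $\lambda$ within* $\rho(k)$ if, on every GF-safe controllable system with $k$ devices, it returns a number between $\lambda$ and $\rho(k)\lambda$.

We use the Exponential Time Hypothesis (ETH) through the following consequence, proved by Impagliazzo et al. (2001): for some $\mu>0$, satisfiability of 3-CNF formulas with $k$ clauses cannot be decided in time $O(2^{\mu k})$.

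**Theorem 1.** For each of the classes AE, SE and SI:

(a) for every fixed $\delta>0$, the resolution can be approximated within $\max\{1,\delta k\}$ in polynomial time;

(b) if ETH holds, no polynomial-time algorithm approximates it within a factor $o(k)$.

*Proof.* (a) Let $b=\lceil2/\delta\rceil$. If $k<b^2$, Proposition 1(a) gives $\lambda$ exactly with a bounded number of copies. If $W=\emptyset$, return $0$.

Otherwise split $V$ into $b^2$ blocks, each of size at most $2k/b^2$. Let $\mathcal D$ consist of all unions of $b$ blocks. This family has bounded cardinality, and its members have size at most $\delta k$. Apply Proposition 1(a).

If the test succeeds, then $1\le\lambda\le\delta k$, and we return $\delta k$. If it fails, then $\lambda>b$, because any $b$ devices lie in a member of $\mathcal D$. In that case we return $k$, which is at most $\delta k\lambda$.

(b) Fix $0<\delta<1$. Take a 3-CNF formula with $k\ge 2/\delta$ clauses and $m\le3k$ variables. Let $V$ be its set of clauses, let $r=\lfloor\delta k\rfloor$, and let $\mathcal C$ accept $\{0,1\}^m$.

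The automaton $\mathcal A$ has one component for each $Y\subseteq V$ with $|Y|=r$. This component spends $V\setminus Y$ on its first transition. It reads an assignment, records which clauses of $Y$ are satisfied, and accepts if all are. The system given by Proposition 2 can be built in time polynomial in $k$ and
$$\binom kr2^r\le(2e/\delta)^{\delta k}.$$

A satisfying assignment is accepted avoiding any given set of at most $r$ devices. So if the formula is satisfiable, then $\lambda\ge r+1>\delta k$. If an assignment falsifies a clause $v$, every accepting path spends $v$. So if the formula is unsatisfiable, then $\lambda=1$.

For large $k$, an $o(k)$-approximation distinguishes these cases. If it runs in polynomial time, it decides satisfiability in time $(2e/\delta)^{c\delta k}k^{O(1)}$, where $c$ does not depend on $\delta$. Choosing $\delta$ with $c\delta\log_2(2e/\delta)<\mu$ contradicts ETH. ∎

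## 6. Unconditional limits on verification

In the last proof each device stood for one test. We now encode exponentially many tests in the same number of devices. Each test receives a small set of devices, and even a large set of devices will contain only a few of these small sets.

### 6.1. Spread families

Let $h_1,\dots,h_a:\{0,1\}^n\to[q]$, with $q\ge2$. Put $V=[a]\times[q]$, so that $k=aq$, and define
$$B_z=\{(p,h_p(z)):p\in[a]\}\qquad(z\in\{0,1\}^n).$$
Each $B_z$ has $k/q$ elements.

**Definition 4.** The family is *$(\varepsilon,r)$-spread* if every $D\subseteq V$ with $|D|\le(1-\varepsilon)k$ contains $B_z$ for at most $r$ words $z$. It has *width* $\omega$ if each $h_p$ is given by a deterministic automaton that reads $z$ once from left to right, with at most $\omega$ states per position.

Being spread is the usual disperser property. We also need small width, since the plant has to evaluate the functions.

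**Proposition 3.** Fix $0<\varepsilon\le1/2$.

(a) For $q=\lceil2/\varepsilon\rceil$, an $(\varepsilon,q^2)$-spread family, with $a$ and width polynomial in $n$, can be constructed in time polynomial in $n$.

(b) Let $\kappa=\lceil17/\varepsilon^2\rceil$. For all $n\ge1$ and $q\ge2$, there is an $(\varepsilon,\kappa q)$-spread family with $a=\kappa n$ and width $2^{3\kappa q}$. It can be found in space $2^{O(q)}n^{O(1)}$.

*Proof.* See Appendix C.

### 6.2. Arrays and their tests

Let $d\ge2$, let $T$ be a finite set of at least two *tiles*, and let $R\subseteq T\times T$. The alphabet $\Sigma$ is the disjoint union of $\{0,1,\#\}$ and $T$.

A *cell* is an address in $\{0,1\}^d$, least significant bit first, followed by a tile. A *row* is a sequence of cells followed by $\#$, in which the first address is $0^d$ and the last address, but no other, is $1^d$. An *array* is a nonempty sequence of rows. An automaton with $O(d)$ states recognizes the arrays.

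There are two kinds of tests, each with a *name* in $\{0,1\}^{d+1}$.

- **Counter test $i\in[d]$** has name $1e_i$, where $e_i$ is the $i$th unit vector. It requires $x'_i=x_i\oplus(x_1\wedge\dots\wedge x_{i-1})$ whenever address $x'$ directly follows address $x$ in a row. An array that passes all counter tests is *numbered*. Each of its rows lists all $2^d$ addresses in order.
- **Column test $j\in\{0,1\}^d$** has name $0j$ and applies to numbered arrays. It requires $(t,t')\in R$ whenever $t$ and $t'$ are the tiles at address $j$ in one row and the next.

**Proposition 4.** Given an $(\varepsilon,r)$-spread family on $\{0,1\}^{d+1}$ of width $\omega$, one can construct in time $(d|T|)^{O(r)}(k\omega)^{O(1)}$ a spending automaton $\mathcal A$ with the following properties for every array $w$.

(a) If $w$ fails the test named $z$, then $\mathcal A$ does not accept $w$ avoiding $B_z$.

(b) Suppose that $w$ is numbered, that $|D|\le(1-\varepsilon)k$, and that $w$ passes every column test $j$ with $B_{0j}\subseteq D$. Then $\mathcal A$ accepts $w$ avoiding $D$.

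*Proof.* See Appendix D.

Let $\mathcal C$ be an NFA that accepts only arrays, and apply Proposition 2 to $\mathcal C$ and this $\mathcal A$. By (1), the resulting system satisfies
$$
\begin{cases}
\lambda>(1-\varepsilon)k&\text{if some }w\in\mathcal L_m(\mathcal C)\text{ passes all tests},\\
\lambda\le k/q&\text{otherwise.}
\end{cases}\tag{2}
$$

### 6.3. Complexity of the resolution

**Theorem 2.** For each of the classes AE, SE and SI:

(a) for every fixed $0<\varepsilon\le1/2$, it is EXPSPACE-hard under polynomial-time reductions to distinguish GF-safe controllable systems with $\lambda\le\varepsilon k$ from those with $\lambda>(1-\varepsilon)k$. In particular, deciding $\lfloor(1-\varepsilon)k\rfloor$-safe controllability is EXPSPACE-complete;

(b) for every fixed $0<\eta<1/2$, no polynomial-space algorithm approximates $\lambda$ within $k^{1/2-\eta}$.

*Proof.* Let $M$ be a deterministic one-tape Turing machine that uses at most $2^d$ cells on inputs of length $d\ge2$. Write its configurations in the standard way as words of length $2^d$, and let halting configurations repeat. Symbol $j$ of the next configuration is a function $F$ of symbols $j-1,j,j+1$ of the current one, with a boundary symbol used beyond either end.

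Let $T$ be the set of these triples of symbols. Put $(t,t')\in R$ if the middle symbol of $t'$ is $F(t)$. For a given input of length $d$, let $\mathcal C$ accept the arrays in which:

- neighboring tiles in each row overlap consistently, with the boundary symbol beyond the two ends and nowhere else;
- the middle symbols of the first row spell the initial configuration, padded with blanks;
- the last row contains the accepting state.

The automaton $\mathcal C$ has size polynomial in $d$. By induction on the rows, a word of $\mathcal L_m(\mathcal C)$ passes all tests exactly when it is a numbered array that lists an accepting computation. Hence the first case of (2) holds if $M$ accepts, and the second holds otherwise.

(a) By padding, every language in EXPSPACE reduces in polynomial time to the language of such a machine. Use the family of Proposition 3(a). Then $r$ and $|T|$ are constants, so the system is built in polynomial time. Moreover $k/q\le\varepsilon k$. Membership in EXPSPACE follows from Proposition 1(a).

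(b) By the space hierarchy theorem (Stearns et al., 1965), we can choose $M$ so that its language is not decidable in space $o(2^d)$. Use the family of Proposition 3(b) with
$$\varepsilon=\tfrac12,\qquad n=d+1,\qquad q=\lceil d^{1-\eta}\rceil.$$
Then $k=\Theta(d^{2-\eta})$. Since $(2-\eta)(1/2-\eta)<1-\eta$, we have $k^{1/2-\eta}\le q/2$ for large $d$.

By (2), an approximation within $k^{1/2-\eta}$ then returns more than $k/2$ if $M$ accepts, and at most $k/2$ otherwise. The system can be built and stored in space $2^{O(q\log d)}$. A polynomial-space approximation would therefore decide the language of $M$ in space $2^{O(d^{1-\eta}\log d)}=o(2^d)$, a contradiction. ∎

## 7. Memory of the intrusion detection module

A designer might know by other means that the resolution is small, and be content with much longer lists. Even then the module cannot always be run on the fly with polynomial memory.

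A solution of a CNF formula is *isolated* if flipping any one variable falsifies the formula. We use the following result of Paturi et al. (1999): a CNF formula in $m$ variables with at most $r$ literals per clause has at most $2^{m-m/r}$ isolated solutions. The task that we give the module is a one-way, list version of the Karchmer–Wigderson (1990) game for parity.

**Theorem 3.** Fix $0<\varepsilon\le1/2$ and one of the classes AE, SE, SI. For infinitely many $k$, there is a GF-safe controllable system with $k$ devices, size $k^{O(1)}$ and $\lambda\le\varepsilon k$, for which every $\lfloor(1-\varepsilon)k\rfloor$-locator has $2^{\Omega(k)}$ bits of memory. The implied constants depend only on $\varepsilon$.

*Proof.* Use the family of Proposition 3(b) with $q=\lceil1/\varepsilon\rceil$ and $n=d+1$. Then $r=\kappa q$ and the width are constants, and $k=r(d+1)$.

Let $T=\{t_0,t_1\}$ and let $R$ be equality. Let $\mathcal C$ accept the two-row arrays in which $t_1$ occurs an even number of times in the first row and an odd number of times in the second. The resulting system has size polynomial in $d$. No word of $\mathcal L_m(\mathcal C)$ passes all tests, so $\lambda\le k/q\le\varepsilon k$ by (2).

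Put $m=2^d$. For $x\in\{0,1\}^m$, let $\langle x\rangle$ be the numbered row with tile $t_{x_j}$ at address $j$. Consider any $\lfloor(1-\varepsilon)k\rfloor$-locator. Group the $2^{m-1}$ vectors $x$ of even weight by the state that the locator reaches on $\varphi(\langle x\rangle)$, and let $Z$ be one group.

Let $y$ have odd weight. The words $\varphi(\langle x\rangle\langle y\rangle{\dashv})$ with $x\in Z$ all belong to $W$, and all lead to the same state. This is an alarm state, and its label $D_y$ is a conflict for each of these words. The set
$$J_y=\{j:B_{0j}\subseteq D_y\}$$
has at most $r$ elements. By Propositions 2(b) and 4(b), each $x\in Z$ differs from $y$ somewhere in $J_y$.

Thus every $x\in Z$ satisfies the formula
$$\bigwedge_{y\text{ of odd weight}}\ \bigvee_{j\in J_y}(x_j\ne y_j).$$
Every vector of odd weight falsifies its own clause, so all members of $Z$ are isolated solutions. Hence $|Z|\le2^{m-m/r}$, and there are at least $2^{m/r-1}$ groups. The memory is at least $2^d/r-1=2^{\Omega(k)}$ bits. ∎

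By Proposition 1(b), $2^kk^{O(1)}$ bits suffice for these systems, so the bound is tight up to the constant in the exponent. For detection alone, $k^{O(1)}$ bits suffice.

## 8. Conclusion

We have examined whether the alarm of a GF-safe controllable system can also narrow down where the attack took place. In the worst case, removing any fixed fraction of the devices from the list makes verification EXPSPACE-complete and online memory exponential. Both lower bounds hold across the gap between $\varepsilon k$ and $(1-\varepsilon)k$. Under ETH, the best polynomial-time improvement on the trivial approximation factor $k$ is an arbitrary constant factor, which a verifier with more copies achieves.

Two questions remain open. For polynomial-space algorithms, our bounds leave a gap between the factors $k^{1/2-\eta}$ and $\delta k$. Our constructions also use unobservable plant events, and we have not determined the complexity when every plant event is observable.

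## Appendix A. Proof of Proposition 1

Let $G^D$ be $G_M$ without the transitions labeled $\hat v$ for $v\in D$. Then $D$ fails to be a conflict for $w$ exactly when $G^D$ generates a string with projection $w$.

(a) Let $G_W$ be the restriction of $G_M$ to its safe states. Mark a state if, in $G_M$, some path from it consists of one event of $E_c$ followed by events outside $E_c$, and has its last state, and no other, unsafe. Then $G_W$ marks exactly the deadlines.

Compose $G_W$ with all $G^D$, $D\in\mathcal D$, synchronizing observable events and interleaving unobservable ones. A vertex with marked first component is reachable exactly when some $w\in W$ has no conflict in $\mathcal D$.

To test $\lambda\le\ell$, let $\mathcal D$ consist of all $\ell$-element subsets of $V$. A vertex then takes $O(2^k\log N)$ bits, so Savitch's algorithm decides reachability in exponential space.

(b) Maintain the current state estimate of $G^D$ for every $D$ of size $\ell$, using $N$ bits for each. As soon as some estimate is empty, stop and raise the alarm, labeled by the first such $D$ in a fixed order. Condition 1 of Definition 3 holds because conflicts persist. Condition 2 follows from (1). ∎

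## Appendix B. Proof of Proposition 2

**The plant.** Let $\mathcal U$ be the disjoint union of $\mathcal A$ and $\mathcal C$, where the transitions of $\mathcal C$ spend nothing. Add two states $x_{\rm pre}$ and $x_{\rm end}$, and the transitions

- $(x,\dashv,V,x_{\rm pre})$ for each accepting state $x$ of $\mathcal C$;
- $(x,\dashv,\{v\},x_{\rm end})$ for each accepting state $x$ of $\mathcal A$ and each $v\in V$.

Order $V$, and let $\mathrm{list}(U)$ be the word that lists $U\subseteq V$ in increasing order. To obtain $G$, replace each transition $(x,\sigma,U,y)$ by a chain from $x$ to $y$ labeled
$$u\ \mathrm{list}(U)\ \sigma\quad\text{for AE and SE},\qquad u\ \mathrm{list}(V\setminus U)\ \sigma\quad\text{for SI}.$$
Here $u$ is a fresh event, different for each transition. Add a new initial state, joined to each initial state of $\mathcal U$ by a further fresh event. Finally add one unsafe state, entered from $x_{\rm pre}$ by a new event $c$. This plant is deterministic.

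The fresh events are unobservable and uncontrollable. The letters of $\Sigma\cup\{\dashv\}$ are observable and uncontrollable. The event $c$ is observable and controllable.

**The supervisor.** In each case $H$ defines every uncontrollable event at every state.

- **AE.** The devices are controllable and unobservable. $H$ has one state, which disables exactly $V$. The morphism $\varphi$ is the identity.
- **SE.** The devices are observable and uncontrollable. $H$ has two states. It enables $c$ until it observes a device event, and disables $c$ afterwards. The morphism $\varphi$ is the identity.
- **SI.** The devices are observable and uncontrollable, and $\varphi(\sigma)=\mathrm{list}(V)\,\sigma$. $H$ enables $c$ exactly when the observation so far lies in $\varphi(\Sigma^*{\dashv})$. This takes $O(k)$ states.

The construction takes polynomial time.

**Claim.** Let $w\in\Sigma^*$. In any $s\in L_M$ with $P(s)=\varphi(w{\dashv})$, the plant follows a path of $\mathcal U$ that starts in an initial state and reads $w{\dashv}$, and $\mathrm{Att}(s)$ contains every device spent on that path. Conversely, each such path is followed by some such $s$ for which $\mathrm{Att}(s)$ is exactly the set of devices spent.

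The letters are observable and not vulnerable, so the plant does follow such a path. Consider one of its transitions, spending $U$.

- Under AE, the events of $U$ are disabled. The chain can be traversed, and only by attacking each of them.
- Under SE, the observation contains no device event. This happens exactly when each event of $U$ is erased.
- Under SI, the observation shows $\mathrm{list}(V)$ before each letter, whereas the chain omits $U$. So each event of $U$ must be inserted. Inserting exactly these events in their proper places gives the required observation.

This proves the claim.

**Conclusion of the proof.** Every damaging string ends with $c$. Its deadline ends in $x_{\rm pre}$, after the plant has read $w{\dashv}$ for some $w\in\mathcal L_m(\mathcal C)$. Since $H$ enables $c$ at that point, the observation is $\varphi(w{\dashv})$. Conversely, by the claim, each such observation is produced by a string that ends in $x_{\rm pre}$ with $c$ enabled. This proves (a).

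Every $\dashv$-transition spends a device. Hence $V$ is a conflict for each word of $W$, and no attack-free string is damaging. Taking $t_2=c$ in Definition 2 shows that the system is GF-safe controllable.

Now let $\emptyset\ne D\subsetneq V$. Every path to $x_{\rm pre}$ spends a device of $D$. A path to $x_{\rm end}$ can choose its last device outside $D$. So some path of $\mathcal U$ reading $w{\dashv}$ avoids $D$ exactly when $\mathcal A$ accepts $w$ avoiding $D$. With the claim, this proves (b). ∎

## Appendix C. Proof of Proposition 3

(a) We combine polynomial evaluation with the hash functions of Carter and Wegman (1979). Take a prime $\pi$ with $nq^2\le\pi\le2nq^2$, and identify $[q]$ with the residues modulo $q$. For $\alpha,\beta,\gamma\in\mathbb Z_\pi$ with $\beta\ne0$, let
$$h_{\alpha,\beta,\gamma}(z)=\Big(\big(\beta\textstyle\sum_i z_i\alpha^{i-1}+\gamma\big)\bmod\pi\Big)\bmod q.$$
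There are $a=\pi^2(\pi-1)$ functions, each of width $\pi$.

Let $z\ne z'$. Their polynomials agree at fewer than $n\le\pi/q^2$ points $\alpha$. For any other $\alpha$, as $(\beta,\gamma)$ varies, the two values modulo $\pi$ run once through all ordered pairs of distinct residues. At most a fraction $1/q$ of these pairs agree modulo $q$. Hence
$$|B_z\cap B_{z'}|\le a\,(1/q+1/q^2).$$

For a set $Z$ of $r=q^2$ words, the Cauchy–Schwarz inequality gives
$$\Big|\bigcup_{z\in Z}B_z\Big|\ \ge\ \frac{(ra)^2}{\sum_{z,z'\in Z}|B_z\cap B_{z'}|}\ \ge\ \frac{a}{1/r+1/q+1/q^2}\ =\ \frac{k}{1+2/q}\ >\ (1-\varepsilon)k.$$
So no set of at most $(1-\varepsilon)k$ devices contains $B_z$ for $r$ different words $z$.

(b) Put $r=\kappa q$ and $a=\kappa n$. Let $h_p=g_p\circ\Lambda_p$, where $\Lambda_p:\mathbb F_2^n\to\mathbb F_2^{3r}$ is a uniformly random linear map and $g_p:\mathbb F_2^{3r}\to[q]$ is a uniformly random function. All choices are independent. Storing the partial sum for $\Lambda_p(z)$ gives width $2^{3r}$.

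Fix a set $D$ with $|D|\le(1-\varepsilon)k$ and a set $Z$ of $r$ words. Write $D_p=\{y:(p,y)\in D\}$. At least $\varepsilon a/2$ indices $p$ satisfy $|D_p|\le(1-\varepsilon/2)q$. Otherwise we would have $|D|>(1-\varepsilon/2)^2k>(1-\varepsilon)k$.

Consider such an index. The map $\Lambda_p$ fails to be injective on $Z$ with probability at most $r^22^{-3r}\le2^{-r}$. When it is injective, the values $h_p(z)$, $z\in Z$, are independent and uniform. Since $\varepsilon r\ge4$,
$$\Pr[h_p(Z)\subseteq D_p]\le2^{-r}+(1-\varepsilon/2)^r\le2^{1-\varepsilon r/2}\le2^{-\varepsilon r/4}.$$

By independence over $p$, the probability that $D$ contains every $B_z$ with $z\in Z$ is at most
$$2^{-\varepsilon^2ar/8}\le2^{-(17/8)\kappa nq}.$$
There are at most $2^{k+nr}=2^{2\kappa nq}$ pairs $(D,Z)$. By the union bound, some choice of the maps is $(\varepsilon,r)$-spread.

A choice is described by $2^{O(q)}n^{O(1)}$ bits. It can be checked within that space by running through all $D$ and all $z$, so exhaustive search finds a spread family. ∎

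## Appendix D. Proof of Proposition 4

**Construction.** An initial state of $\mathcal A$ fixes two objects. The first is a set $Y$ of at most $r$ counter tests. The second is a binary decision tree $\tau$ with at most $r$ leaves, whose inner nodes query address bits. Write $\tau(x)$ for the leaf reached by address $x$.

The automaton keeps two tables, one for the current row and one for the previous row. Each assigns at most one tile to each leaf, and both are initially empty. It obeys three rules.

1. It carries out the counter tests in $Y$ and rejects if one fails. For each $i\notin Y$, it spends a device of its choice from $B_{1e_i}$ while reading bit $i$ of the very first address.
2. At the start of each cell, it chooses to *skip* or to *keep* the cell. Let $x$ be the address that it then reads.
   - To skip, it guesses $p\in[a]$, computes $h_p(0x)$ while reading $x$, and spends $(p,h_p(0x))$ on reading the tile.
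   - To keep, it computes $\tau(x)$ and writes the tile into that entry of the current table. It rejects if the entry is already filled.
3. On reading $\#$, it rejects if some leaf has entries $t$ in the previous table and $t'$ in the current table with $(t,t')\notin R$. Otherwise the current table becomes the previous one, and an empty table is started.

The states reached just after $\#$ are accepting.

There are at most $(d+1)^r$ choices of $Y$ and $(4d)^r$ choices of $\tau$. A state also stores the position within the cell, $O(1)$ control bits, $O(1)$ bits for each test in $Y$, the fewer than $r$ address bits queried by $\tau$, the two tables, an index $p$, and a state of the automaton for $h_p$. Each transition spends at most one device. This gives the stated bound on construction time.

**Proof of (a).** Suppose that $w$ fails counter test $i$. An accepting path must have $i\notin Y$, so it spends a device of $B_{1e_i}$.

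Suppose instead that $w$ is numbered and fails column test $j$. Skipping a cell with address $j$ spends a device of $B_{0j}$. So an accepting path that avoids $B_{0j}$ keeps that cell in every row. No entry is written twice in a row, so at the end of each row the entry $\tau(j)$ holds the tile at address $j$. Rule 3 then rejects at the offending pair of rows, a contradiction.

**Proof of (b).** Put
$$Y=\{i:B_{1e_i}\subseteq D\},\qquad J=\{j:B_{0j}\subseteq D\}.$$
Both sets have at most $r$ elements, because the family is spread. Split $J$ recursively, each time on a bit on which the remaining addresses do not all agree. This gives a tree $\tau$ with at most $r$ leaves that is injective on $J$.

Start from this $Y$ and $\tau$, and keep exactly the cells whose address lies in $J$. Whenever the rules require a device from some $B_z$, that set is not contained in $D$. Every device of $B_z$ is an available choice, so choose one outside $D$.

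Rule 1 does not reject, since $w$ is numbered. Rule 2 does not reject, since each address occurs once per row and $\tau$ is injective on $J$. Rule 3 performs exactly the column tests in $J$, which $w$ passes. The path therefore accepts $w$ and avoids $D$. ∎
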